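# Learning Graph Partitions with Linearly Many Edge Counting Queries in Three Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning the connected components of a hidden graph with edge counting queries. Reyzin and Srivastava solved it with $O(n\lg n)$ sequential queries. Later randomized algorithms reached the optimal $O(n)$, in a number of adaptive rounds that grows with $n$. We give a randomized polynomial-time algorithm that uses $O(n)$ queries in three rounds and also finds a spanning forest. We further show that $O(n\lg^2 n)$ queries suffice in a single round, which is optimal for spanning forests. Both results rest on a deterministic simulation: the product of the adjacency matrix with any vector of polynomially bounded integers can be computed from $O(n)$ nonadaptive edge counting queries.

## 1 Introduction

Suppose a laboratory can pool any set of samples and measure how many pairs in the pool interact, and that it wants to sort the samples into groups linked by interactions. Many pools can be measured on the same day, but a pool that depends on today's results must wait until tomorrow. The laboratory would like to use few pools and few days.

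Formally, there is a hidden simple graph $G=(V,E)$ on $V=\{1,\dots,n\}$, and we want its **partition** into connected components. Two types of queries have been used for this task.

- **Edge counting query (EC):** return the number of edges with both ends in $S\subseteq V$.
- **Cut query (CUT):** return $|\partial S|$, where $\partial S$ is the set of edges with exactly one end in $S$.

Three **EC** queries simulate a **CUT** query. Conversely, $2\,\mathbf{EC}(S)=\sum_{v\in S}\mathbf{CUT}(\{v\})-\mathbf{CUT}(S)$, so our learning bounds hold in both models. An algorithm uses $r$ **rounds** if it submits its queries in $r$ batches, each chosen knowing only the answers to earlier batches.

Our main result, Theorem 8, is that **$O(n)$ EC queries in three rounds learn the partition and a spanning forest with high probability.** This number of queries is optimal even with unlimited rounds. To our knowledge, no earlier algorithm attains it in a bounded number of rounds.

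After reviewing earlier work, we divide the results into two sections: Weighted Edge Counting and Graph Learning. Throughout, $n$ is sufficiently large, $A$ is the adjacency matrix, and $N(v)$ and $d(v)$ are the neighborhood and degree of $v$. "With high probability" means with probability $1-O(n^{-c})$, for any positive integer $c$ fixed in advance. Our algorithms run in polynomial time, and their query bounds hold on every run.

## 2 Previous Work

Reyzin and Srivastava [18] introduce partition learning with **EC** queries. Their deterministic algorithm inserts one vertex at a time and uses $O(n\lg n)$ queries, and they prove an $\Omega(n)$ lower bound.

Apers et al. [3] give a zero-error randomized algorithm with $O(n)$ expected cut queries. Liao and Chakrabarty [13] extend this bound to weighted graphs, and give a deterministic $O(n\lg n/\lg\lg n)$ algorithm for simple graphs. A later paper [6] treats hypergraphs. The linear-query algorithms merge components over a growing number of dependent stages. They save a logarithmic factor by using coin weighing and sparse graph reconstruction [8, 9, 14].

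With few rounds, the known bounds carry extra logarithmic factors. Assadi, Chakrabarty and Khanna [4] obtain one round and $n\,\mathrm{polylog}\,n$ cut queries, building on the sketches of Ahn, Guha and McGregor [2]. Kenneth-Mordoch and Krauthgamer [12] study rounds for minimum cut. Their nonadaptive routine for sampling one neighbor of one vertex uses $O(\lg^3 n/\lg\lg n)$ queries. Nelson and Yu [16] prove a memory lower bound that limits one-round algorithms for spanning forests.

Our outline is to sample neighbors, contract, and recover the remaining edges. This outline appears in [1, 4] for Boolean queries, again with logarithmic losses. It relies on the theorem of Holm et al. [10] that $k=\Omega(\lg n)$ uniform choices per vertex leave $O(n/k)$ edges between components in expectation. Chen and Chen [7] prove this for all $k\ge2$, using switching arguments and a degree-weighted potential. Our Lemmas 10 and 11 are a variant of their result, with a potential of the same kind. We prove them in full because our choices are only approximately uniform and we need high probability. What is new is that the whole outline can be carried out at a constant number of queries per vertex.

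## 3 Weighted Edge Counting

For any $X,Y\subseteq V$ we have
$$\mathbf 1_X^TA\mathbf 1_Y=\mathbf{EC}(X\cup Y)+\mathbf{EC}(X\cap Y)-\mathbf{EC}(X\setminus Y)-\mathbf{EC}(Y\setminus X).\tag{1}$$
Replacing either indicator by a vector of $O(\lg n)$-bit weights costs a factor of $\lg n$ if done bit by bit. We show that in a large batch, weights on both sides cost only a constant factor.

**Theorem 1** *Let $\alpha_1,\dots,\alpha_m,\beta\in\mathbb Z^V$ have entries of absolute value $n^{O(1)}$, and let the $\alpha_g$ have pairwise disjoint supports. The $m$ numbers $\alpha_g^TA\beta$ can be computed deterministically from $O(m+\sqrt n)$ **EC** queries in one round. In particular, $A\beta$ costs $O(n)$ queries.*

We need two lemmas. The first handles weights on the left. It adapts Lindström's Möbius function construction [14], using index sets that all have the same size.

**Lemma 2** *If $\beta\in\{0,1\}^V$ and $\alpha_1,\dots,\alpha_m\in\{0,\dots,p-1\}^V$ have disjoint supports, then $O(m+p^3)$ nonadaptive queries determine all $\alpha_g^TA\beta$.*

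*Proof.* Let $k=\lceil\lg p\rceil+1$. Split the vectors into batches of $\binom{3k}{k}=O(p^3)$, padding with zero vectors. Index the vectors of a batch by the $k$-subsets $a$ of $\{1,\dots,3k\}$.

For each vertex $u$ in the support of $\alpha_a$, choose a family $\mathcal F_u$ of exactly $\alpha_a(u)$ even-size subsets of $a$. This is possible since $2^{k-1}\ge p$. For each $x\subseteq\{1,\dots,3k\}$ with $|x|\le k$, use (1) to obtain $\mathbf 1_{U_x}^TA\beta$, where
$$U_x=\bigcup_a\{u\in\operatorname{supp}\alpha_a : x\cap a\in\mathcal F_u\}.$$
We claim that $\sum_{x\subseteq a}(-1)^{|x|}\mathbf 1_{U_x}=\alpha_a$. At a vertex $u\in\operatorname{supp}\alpha_a$, the left side is $|\mathcal F_u|$. At a vertex of $\operatorname{supp}\alpha_{a'}$ with $a'\ne a$, toggling a fixed element of $a\setminus a'$ cancels the terms in pairs. Both sides vanish elsewhere. The answers therefore determine each $\alpha_a^TA\beta$.

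Since $\binom{3k}{i-1}\le\frac12\binom{3k}{i}$ for $i\le k$, a batch uses at most $2\binom{3k}{k}$ sets $x$. $\square$

The second lemma trades weights on the right for weights on the left. Its use of a space of monomials that grows little when multiplied by the variables is familiar from interference alignment [5].

**Lemma 3** *Let $\mathbb F$ be a field, $w\in\mathbb F^t$ and $M=\binom{2t}{t}$. There are at most $16M$ explicit pairs $(\lambda,I)$, with $\lambda\in\mathbb F^M$ and $I\subseteq\{1,\dots,t\}$, such that for every $Z\in\mathbb F^{M\times t}$ the numbers $\lambda^TZ\mathbf 1_I$ determine $Zw$ linearly.*

*Proof.* Regard column $i$ of $Z$ as the coefficient list of a polynomial $P_i$ of degree at most $t$ in $X=(X_1,\dots,X_t)$. Write $P_i[a]$ for the coefficient of $X^a$. Call $\lambda^TZ\mathbf 1_I$ a *probe*: it is a linear functional of our choice applied to $\sum_{i\in I}P_i$.

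We first compute $\sum_iX_iP_i$ with $8M$ probes. There are $\binom{2t+1}{t}\le2M$ exponent vectors $a$ of degree at most $t+1$, and the coefficient of $X^a$ is $\sum_{i:a_i>0}P_i[a-e_i]$. Split this sum into two parts, one over $I(a)=\{i:a_i\text{ odd}\}$ and one over $I(a)=\{i:a_i\text{ even and positive}\}$. Under either definition,
$$I(a-\mathbf 1_K)=I(a)\setminus K\qquad\text{for all }K\subseteq I(a).$$
For each definition and each $a$, make the two probes
$$q(a)=\sum_{i\in I(a)}\ \sum_{J\subseteq I(a)}P_i[a-\mathbf 1_J],\qquad q'(a)=\sum_{i\in I(a)}P_i[a].$$
Then
$$\begin{aligned}
\sum_{K\subseteq I(a)}(-1)^{|K|}q(a-\mathbf 1_K)
&=\sum_{i\in I(a)}\ \sum_{J\subseteq I(a)}P_i[a-\mathbf 1_J]\sum_{K\subseteq J\setminus\{i\}}(-1)^{|K|}\\
&=q'(a)+\sum_{i\in I(a)}P_i[a-e_i],
\end{aligned}$$
because the innermost sum vanishes unless $J\subseteq\{i\}$. This gives both parts of every coefficient.

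The substitution $P(X)\mapsto P(X-w)$ is linear, preserves degree, and is the same for every column. Hence a probe of the polynomials $P_i(X-w)$ is also a probe of the $P_i$. So $8M$ further probes give $R(X)=\sum_iX_iP_i(X-w)$. Finally,
$$R(X+w)-\sum_iX_iP_i(X)=\sum_iw_iP_i(X),$$
whose coefficient list is $Zw$. $\square$

*Proof of Theorem 1.* Work first modulo a prime $p$. Let $t=\lceil\lg p\rceil$ and $M=\binom{2t}{t}\le4p^2$. Say that $\beta$ has *overhead* $h\ge1$ if, for every $m$ and all disjointly supported $\alpha_1,\dots,\alpha_m\in\mathbb F_p^V$, the values $\alpha_g^TA\beta\bmod p$ cost $O(m+h)$ nonadaptive queries.

Suppose $\beta=\sum_{i=1}^tw_ib_i$ and every subset sum of the $b_i$ has overhead $h$. We claim that $\beta$ has overhead $p^2h$. Split the $\alpha_g$ into $\lceil m/M\rceil$ batches of size $M$, padding with zeros. In each batch, apply Lemma 3 to $Z_{gi}=\alpha_g^TAb_i$. The probe $(\lambda,I)$ asks for
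$$\Big(\sum_{g\text{ in the batch}}\lambda_g\alpha_g\Big)^TA\Big(\sum_{i\in I}b_i\Big).$$
For a fixed probe, all batches have the same right vector, and their left vectors have disjoint supports. The total cost is thus $16M\cdot O(\lceil m/M\rceil+h)=O(m+p^2h)$, as claimed.

We use the claim only twice, so the hidden constants remain absolute.

- A 0/1 vector has overhead $p^3$, by Lemma 2.
- A vector with entries in $\{0,\dots,t\}$ has overhead $p^5$. Take $w_i=i$, and let $b_i$ indicate the entries equal to $i$. Subset sums of the $b_i$ are 0/1 vectors.
- A vector with entries in $\{0,\dots,p-1\}$ has overhead $p^7$. Take $w_i=2^{i-1}$, and let $b_i$ be the corresponding vector of binary digits. Subset sums of the $b_i$ have entries in $\{0,\dots,t\}$.

Run this in parallel for a constant number of primes in $[n^{1/14},2n^{1/14}]$. The desired integers have absolute value $n^{O(1)}$, so Chinese remaindering recovers them. $\square$

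Write $\alpha|_X$ for $\alpha$ with its entries outside $X$ set to zero. As in [2], edges inside a set can be made to cancel. Define the bilinear form
$$B_X(\alpha,\beta)=(\alpha|_X)^TA\beta-(\beta|_X)^TA\alpha=\sum_{uv\in E:\ u\in X,\ v\notin X}(\alpha_u\beta_v-\alpha_v\beta_u).\tag{2}$$
It is additive over disjoint unions of sets $X$. By Theorem 1, its values at one pair $(\alpha,\beta)$ on $m$ disjoint sets cost $O(m+\sqrt n)$ queries.

**Corollary 4** *Let $T\ge1$. Each of the following takes one round.*

*(a) Given $X,S\subseteq V$ with $|N(v)\cap S|\le T$ for all $v\in X$, all these sets $N(v)\cap S$ can be learned with $O(T(|X|+\sqrt n))$ queries.*

*(b) Given disjoint $X_1,\dots,X_m$ with $|\partial X_g|\le T$ for all $g$, all the sets $\partial X_g$ can be learned with $O(T(m+\sqrt n))$ queries.*

*Proof.* Fix a prime $P\in(n^2,2n^2]$ and a generator $\gamma$ of $\mathbb F_P^*$. We use syndrome decoding [15]: a vector $(z_x)_{x\in\mathbb F_P^*}$ over $\mathbb F_P$ with at most $k$ nonzero entries can be recovered in polynomial time from the sums $\sum_xz_xx^i$ for $0\le i<2k$.

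For (a), compute $(A\beta)_v$ for $v\in X$, where $\beta_u=u^i\bmod P$ on $S$ and $\beta_u=0$ elsewhere, for each $i<2T$.

For (b), evaluate (2) at $\alpha_u=\gamma^{iu}$ and $\beta_v=\gamma^{inv}$, reduced modulo $P$, for each $i<4T$. The elements $\gamma^{u+nv}$ are distinct for distinct ordered pairs $(u,v)$. So these values are the power sums of a vector with one entry $+1$ and one entry $-1$ for each edge of $\partial X_g$. $\square$

## 4 Graph Learning

We begin with the lower bounds, both of which follow from earlier work.

**Proposition 5** *With success probability $2/3$, learning the **partition** needs $\Omega(n)$ **EC** queries in any number of rounds, and learning a **spanning forest** in one round needs $\Omega(n\lg^2n)$.*

*Proof.* The first claim is the counting argument of [18]. Some fixing of the coins succeeds on two thirds of the $2^{\Omega(n\lg n)}$ disjoint unions of cliques, and each answer has $O(\lg n)$ bits.

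For the second, Nelson and Yu [16] show that a data structure supporting edge insertions and deletions needs $\Omega(n\lg^3n)$ bits to report a spanning forest with constant probability. The answers to $q$ nonadaptive queries can be maintained in $O(q\lg n)$ bits. The coins take only $O(\lg n)$ more bits: by Hoeffding's inequality and a union bound, some list of $O(n^2)$ coin sequences has success rate at least $3/5$ on every graph. $\square$

Next we implement the algorithm of [2] using Theorem 1.

**Proposition 6** *Let $C_1,\dots,C_K$ be disjoint sets with union $U$. One round of $O((K+\sqrt n)\lg^3n)$ queries finds, with high probability, edges of $G$ that form a spanning forest of $G[U]$ with each $C_k$ contracted.*

*Proof.* Let $L=\lceil\lg n\rceil+1$. In a *trial*, we choose independent sets $R_i,S_i\subseteq U$ for $1\le i\le L$, each containing every vertex independently with probability $2^{-i}$. We also choose uniform vectors $\rho,\rho'\in\{1,\dots,n^{c+2}\}^V$. Let $\iota_u=u$. We obtain $B_{C_k}(\alpha,\beta)$ for all $k,i,j$, where $\alpha$ is one of $\mathbf 1,\iota,\rho$ restricted to $R_i$, and $\beta$ is one of $\mathbf 1,\iota,\rho'$ restricted to $S_j$. A trial costs $O((K+\sqrt n)L^2)$ queries.

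Fix a union $X$ of some of the $C_k$. By additivity we know the same values of $B_X$. The matrix of $B_X$ on $U\times U$ has entries $\pm1$ at the edges between $X$ and $U\setminus X$, and zeros elsewhere. Suppose its $R_i\times S_j$ submatrix has a single nonzero entry $\epsilon$, at $(x,y)$. Then the pairs $(\mathbf 1,\mathbf 1)$, $(\iota,\mathbf 1)$ and $(\mathbf 1,\iota)$ give $\epsilon$, $\epsilon x$ and $\epsilon y$.

For each $i,j$ we decode a candidate in this way. We accept it if $\epsilon=\pm1$, $(x,y)\in R_i\times S_j$, and the pair $(\rho,\rho')$ gives $\epsilon\rho_x\rho'_y$. A false candidate passes with probability at most $2n^{-c-2}$, since a nonzero bilinear form must vanish at $(\rho,\rho')$.

For a set of size $1\le s\le n$, some rate $2^{-i}$ has $1/4<s2^{-i}\le1/2$. Sampling at that rate selects exactly one element with probability at least $s2^{-i}(1-s2^{-i})>1/6$. Apply this first to the nonzero rows of the matrix, and then to the nonzero entries of the selected row. If $X$ has an edge to $U\setminus X$, the trial therefore finds one with probability at least $1/36$.

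Make $O(\lg n)$ independent trials in the same round. Starting from the $C_k$, use one fresh trial per phase to seek an edge leaving each current part, and merge along the edges found. In the process with exact tests, each phase multiplies the expected number of parts having a leaving edge by at most $71/72$. So none remain, with high probability. A union bound over the $O(n\lg^3n)$ tests shows that the actual process agrees with this one with high probability. $\square$

**Theorem 7** *The **partition** and a spanning forest can be learned in one round with $O(n\lg^2n)$ **EC** queries, with high probability. They can be learned in two rounds with $O(n\lg n\lg\lg n)$ queries, with probability $1-O(1/\lg n)$.*

*Proof.* Run the algorithm above on the singletons. By (2), all the values in a trial follow from the products of $A$ with $6L$ vectors. A trial now costs $O(n\lg n)$ queries, which gives the first claim.

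For the second, make only $O(\lg\lg n)$ trials in the first round, enough to leave at most $n/\lg^4n$ parts with a leaving edge in expectation. Also compute $A\rho$ and $A\rho'$ for fresh $\rho,\rho'$. The test $B_X(\rho,\rho')\ne0$ identifies those parts with high probability. If there are more than $n/\lg^3n$, give up; by Markov's inequality this has probability $O(1/\lg n)$. Otherwise apply Proposition 6 to them. $\square$

A third round removes all the logarithmic factors.

**Theorem 8** *$O(n)$ **EC** queries in three rounds are sufficient to learn the **partition** and a spanning forest of a hidden graph, with high probability.*

*Proof.* Let $W=\lceil n^{1/100}\rceil$. Call a non-isolated vertex *light* if its degree is at most $W^3$, and *heavy* otherwise.

Draw $W^4$ independent *seeds*. A seed $s$ consists of a uniformly random order on $V$ and independent levels $\ell_s(u)\in\{0,\dots,L\}$, with $\mathbb P[\ell_s(u)\ge i]=2^{-i}$ for $i\le L$. Let $f_s(v)$ be the neighbor of $v$ of highest level, with ties broken by the order. By symmetry, $f_s(v)$ is uniform on $N(v)$.

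Each vertex $v$ independently makes the following *requests*:

- three *basic* requests and one *final* request;
- a Poisson number of *red* requests, with mean 2;
- a Poisson number of *blue* requests, with mean 24;
- one *hub* request.

Each request receives an independent uniform seed. A hub request draws from the first $W$ seeds, and the other requests draw from all $W^4$. The *pick* of a request $(v,s)$ is $f_s(v)$. Drawing from a short list of seeds, as in Newman's argument [17], lets many requests share a weight vector, while the picks remain independent once the seeds are fixed.

The algorithm is as follows.

- *Round 1.* Compute all degrees. For each request $(v,s)$, use Theorem 1 to compute
$$\sigma_k=\sum_{u\in N(v)}x_u^k\quad(k=2,3),\qquad\text{where }x_u=2^{\ell_s(u)}.$$
Set isolated vertices aside. Put $\theta=\sigma_3/\sigma_2$, $S(v,s)=\{u\in V:x_u\ge\theta\}$ and $T(v,s)=\sigma_2/\theta^2$.

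- *Round 2.* Group the requests by $s$, by $S(v,s)$, and by $T(v,s)$ rounded up to a power of two. Apply Corollary 4(a) to each group to learn $N(v)\cap S(v,s)$, and read off $f_s(v)$. Join every vertex to its picks, and call the resulting components *clusters*. A cluster is *small* if it has at most $W$ vertices, all of degree at most $W$. Otherwise it is *large*.

- *Round 3.* Apply Proposition 6 to the large clusters. At the same time, throw the small clusters independently and uniformly into $m=\lceil n/W^3\rceil$ bins, and apply Corollary 4(b) to the bins with $T=344W^3$. Do this for $2c+4$ independent assignments to bins. Output a spanning forest of all the edges found.

The algorithm gives up rather than exceed a budget of a sufficiently large constant times $n$ queries.

We first check Round 2. The number $\theta$ is a weighted average of the $x_u$ over $u\in N(v)$, so it is at most their maximum. Hence $f_s(v)\in S(v,s)$. Also $|N(v)\cap S(v,s)|\,\theta^2\le\sigma_2$, so this intersection has at most $T(v,s)$ elements. Every pick is thus recovered.

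Lemma 10 below shows that, with high probability, at most $42n/W$ clusters contain a vertex of degree above $W$, and at most $86n$ edges between clusters have an end of degree at most $W$. There are then at most $43n/W$ large clusters. The boundaries of the small clusters have size at most $W^2$ each and at most $172n$ in total. By the Chernoff bound, every bin has boundary at most $344W^3$, except with probability $ne^{-\Omega(W)}$.

An edge leaving a small cluster is therefore found unless its two ends share a bin in every assignment. This has probability at most $m^{-2c-4}\le n^{-c-2}$, so with high probability all such edges are found. The picks span each cluster, and Proposition 6 accounts for the edges between large clusters. This proves correctness.

To count queries, note that there are $O(n)$ requests with high probability. Round 1 applies Theorem 1 twice per seed, for a total of $O(n+W^4\sqrt n)=O(n)$ queries.

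For Round 2, fix seeds satisfying Lemma 9 below, and fix the numbers of requests. The values $T(v,s)$ of the requests are then independent, have mean $O(1)$, and are at most $\lg^{18}n$. By Hoeffding's inequality their sum is $O(n)$ with high probability. Each seed has only $L+1$ possible sets $S(v,s)$, so the round costs $O(n+W^4L\sqrt n\lg^{18}n)=O(n)$.

Round 3 costs $O((n/W+\sqrt n)\lg^3n)+O(W^3(m+\sqrt n))=O(n)$. $\square$

**Lemma 9** *With high probability the seeds satisfy the following.*

*(i) For every non-isolated $v$, all the values $T(v,s)$ are at most $\lg^{18}n$, and their averages over $s\le W$ and over $s\le W^4$ are $O(1)$.*

*(ii) For every light $v$ and $u\in N(v)$, the fraction of seeds with $f_s(v)=u$ is between $1/(2d(v))$ and $2/d(v)$.*

*(iii) The set $\{f_s(v):s\le W,\ v\text{ heavy}\}$ has at most $n/W$ elements.*

*Proof.* (i) Fix $v$ and $s$. Let $j=\lfloor\lg d(v)\rfloor$, and let $\ell^*$ be the highest level in $N(v)$. Put
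$$Z=\sum_{u\in N(v)}4^{\min(\ell_s(u)-j,\,0)},\qquad Y=2^{\max(j-\ell^*,\,0)}.$$
Since $\sigma_3\ge8^{\ell^*}$, we have
$$T(v,s)=\sigma_2^3/\sigma_3^2\le(\sigma_2/4^{\ell^*})^3\le(ZY^2)^3.$$
The variable $Z$ is a sum of independent terms in $[0,1]$, and
$$\mathbb EZ=d(v)\Big(2^{-j}+\sum_{i<j}2^{-i-1}4^{i-j}\Big)<3.$$
So $\mathbb P[Z>z]=O(e^{-z})$. For $1\le i\le j$,
$$\mathbb P[Y\ge2^i]=(1-2^{i-j-1})^{d(v)}\le e^{-2^{i-1}}.$$
Hence $\mathbb P[T(v,s)>z^9]=O(e^{-z/2})$, and in particular $\mathbb ET(v,s)=O(1)$. Taking $z=\lg^2n$ and a union bound gives the bound on all values. Hoeffding's inequality, applied across seeds to $\min(T(v,s),\lg^{18}n)$, gives the averages.

(ii) The number of such seeds is binomial with mean $W^4/d(v)\ge W$. Apply the Chernoff bound and a union bound.

(iii) Choose $i$ with $\lg^2n\le2^{-i}W^3<2\lg^2n$. With high probability, every heavy vertex has a neighbor of level at least $i$ under every seed. By the Chernoff bound, with high probability at most $4n\lg^2n/W^2\le n/W$ pairs $(s,u)$ have $s\le W$ and $\ell_s(u)\ge i$. $\square$

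### 4.1 The Edges Left by Sampling

Fix seeds satisfying Lemma 9, so that the requests are the only remaining randomness. For the analysis, discard isolated vertices and number the rest in nondecreasing order of degree.

Consider an edge $ru$ with $r<u$ and $r$ light. Call it *red* if $u$ is a red pick of $r$, and *blue* if $u$ is a blue pick of $r$; it may be both. By Poisson splitting, all these events are independent. Lemma 9(ii) gives
$$\mathbb P[ru\text{ is not red}]\le e^{-1/d(r)},\qquad\mathbb P[ru\text{ is not blue}]\le e^{-12/d(r)}.\tag{3}$$
Let $H$ be the graph formed by the red edges, the blue edges, and the basic picks of light vertices.

**Lemma 10** *With high probability, at most $42n/W$ clusters contain a vertex of degree above $W$, and at most $86n$ edges between clusters have an end of degree at most $W$.*

*Proof.* For a spanning subgraph of $G$, define the potential
$$\Psi=\sum_{\text{components }C}\min\Big(W,\ \max_{v\in C}d(v)\Big),$$
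where degrees are taken in $G$. Merging two components lowers $\Psi$ by the smaller of their two terms.

Start with $H$ together with the hub picks of heavy vertices. By Lemma 9(iii), at most $n/W$ components contain a heavy vertex, and these contribute at most $n$. The largest vertex of any other component is light and is also largest in its component of $H$. By Lemma 11 below, these components contribute at most $40n$ in expectation. So $\mathbb E\Psi\le41n$.

For concentration, keep only the first $W$ picks of each vertex. This changes nothing except with probability $ne^{-\Omega(W)}$, and it changes the expectation by $o(1)$. Replacing the picks of one vertex now changes $\Psi$ by at most $W^2$. By McDiarmid's inequality, $\Psi\le42n$ with high probability. Further picks only lower $\Psi$, which gives the first claim.

The second claim uses a weighted form of the sampling argument of Karger, Klein and Tarjan [11]. Add the final picks of the vertices of degree at most $W$, one at a time. At the turn of $v$, let $k_v$ count its neighbors $u>v$ that lie in other components. Let $\xi_v=d(v)$ if $v$ picks one of them, and $\xi_v=0$ otherwise.

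The potential falls by at least $\xi_v$, so $\sum_v\xi_v\le42n$. Given the past, $\xi_v$ has expectation at least $k_v/2$, and $|k_v/2-\xi_v|\le W$. Azuma's inequality gives $\sum_vk_v/2\le\sum_v\xi_v+n\le43n$ with high probability. Every edge in the second claim is counted by $k_v$ for its lower end $v$. $\square$

**Lemma 11** *The light vertices that are largest in their components of $H$ have expected total degree at most $40n$.*

*Proof.* For light $v$, let $C_v$ be the component of $v$ in $H[\{1,\dots,v\}]$. We visit the light vertices in increasing order, marking some vertices as we go. An edge $ru$ with $r<u$ is an *exit at time $v$* if

- $u$ is a basic pick of $r$, or
- $ru$ is red, or
- $ru$ is blue and $r$ was marked before the visit to $v$.

Call $v$ a *peak* if no exit at time $v$ joins $C_v$ to a vertex above $v$. At a peak $v$, let $U_v$ be the set of unmarked vertices of $C_v$, and mark them. Every vertex in the statement is a peak, so it suffices to bound the expectation of $\Phi=\sum_{v\text{ a peak}}d(v)$.

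For a peak $v$, call an edge $ru$ with $r\in U_v$ and $u>v$ *missed* if no blue edge joins $U_v$ to a vertex $u'\ge u$. The process needs to know whether an edge is blue only after its upper end has been reached or its lower end has been marked. So when $U_v$ is formed, no edge from $U_v$ to a vertex above $v$ has been examined for being blue. List these edges by decreasing upper end. The missed ones all precede the first blue one. By (3), their conditional expected number is at most $\sum_{k\ge1}e^{-12k/d(v)}\le d(v)/12$. Writing $M_v=\{r<v:rv\text{ is missed}\}$, we obtain
$$\mathbb E\sum_v|M_v|\le\mathbb E\Phi/12.\tag{4}$$

Form $H[\{1,\dots,v\}]$ without using the basic picks of $v$, and let $F_v$ be the set of vertices of $N(v)$ connected to $v$ in that graph. Neither $F_v$ nor $M_v$ depends on the basic picks of $v$.

*We claim that if $v$ is a peak, then every basic pick $r$ of $v$ lies in $F_v\cup M_v$.* Certainly $r<v$. Suppose $r\notin F_v$. The component of $r$ in $H[\{1,\dots,v-1\}]$ is $C_u$, where $u$ is its largest vertex, and $C_u\subseteq C_v$. No exit at time $v$ joins $C_u$ to a vertex $y>u$. Indeed, $y<v$ is impossible because $C_u$ is a component, $y=v$ because $r\notin F_v$, and $y>v$ because $v$ is a peak.

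Exits at time $u$ are also exits at time $v$. Thus $u$ is a peak, and all of $C_u$ is marked before time $v$. In particular, $r\in U_{u'}\subseteq C_{u'}\subseteq C_u$ for some peak $u'\le u$. A blue edge from $U_{u'}$ to a vertex $y\ge v$ would be an exit of the kind just excluded. So $rv$ is missed, which proves the claim.

If $v$ is a peak, one of two things therefore happens.

- *Some basic pick of $v$ lies in $M_v$.* By Lemma 9(ii), this has probability at most $6\,\mathbb E|M_v|/d(v)$.

- *All three basic picks lie in $F_v$, and no red edge joins $F_v$ to a vertex above $v$.* Condition on $F_v\neq\emptyset$, and on its value. It is independent of these picks and of the colors of these edges. Let $h(r,v)$ be the number of neighbors of $r$ above $v$, let $\bar h$ be its average over $r\in F_v$, and let $x=|F_v|/d(v)\le1$. By Lemma 9(ii) and (3), the probability is at most $(2x)^3e^{-x\bar h}$. Since $y^2e^{-y}\le4/e^2$ for $y\ge0$,
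$$x^2e^{-x\bar h}\le e\,x^2e^{-x(1+\bar h)}\le\frac{4/e}{(1+\bar h)^2}.$$
By convexity, the probability is at most
$$\frac{12}{d(v)}\cdot\frac{|F_v|}{(1+\bar h)^2}\le\frac{12}{d(v)}\sum_{r\in N(v)}\frac1{(1+h(r,v))^2}.$$

For fixed $r$, the numbers $h(r,v)$ with $v\in N(r)$ are distinct nonnegative integers. Multiplying by $d(v)$, summing over light $v$, and using (4) gives
$$\mathbb E\Phi\le\tfrac12\,\mathbb E\Phi+12\cdot\frac{\pi^2}{6}\,n.$$
Hence $\mathbb E\Phi\le4\pi^2n<40n$. $\square$

The proof of Theorem 8 is now complete. Table 1 compares our bounds with earlier ones.

| Rounds | Earlier upper bound | This paper | Lower bound (Proposition 5) |
|---|---|---|---|
| 1 | $n\,\mathrm{polylog}\,n$ [4] | $O(n\lg^2n)$ | $\Omega(n)$; $\Omega(n\lg^2n)$ for a forest |
| 2 | $n\,\mathrm{polylog}\,n$ [4] | $O(n\lg n\lg\lg n)$ | $\Omega(n)$ |
| 3 | $n\,\mathrm{polylog}\,n$ [4] | $O(n)$ | $\Omega(n)$ |
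| unlimited | $O(n\lg n)$ [18], $O(n)$ [3, 13] | $O(n)$ | $\Omega(n)$ |

**Table 1.** **EC** queries for learning the partition when randomization is allowed.

## 5 Discussion

The main question left open is whether two rounds allow $O(n)$ queries. Our first round only decides where each vertex should look for a neighbor, but we have not proved that such a round is necessary. The constants in Theorem 1 are large, and we have not tried to reduce them.

The algorithm of Theorem 8 can err, unlike those of [3, 13, 18]. A fourth round of at most $n+1$ queries verifies its output with certainty: query each edge of the forest, and check that $\mathbf{EC}(V)=\sum_C\mathbf{EC}(C)$ over the reported components. Restarting on failure gives a zero-error algorithm that, with high probability, stops after four rounds and $O(n)$ queries.

Finally, Theorem 1 shows that any nonadaptive algorithm using $k$ products of $A$ with polynomially bounded integer vectors can be run with $O(kn)$ nonadaptive **EC** queries. This may remove logarithmic factors from other few-round algorithms, such as those for minimum cut in [12].

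## References

1. Addanki, R., McGregor, A., and Musco, C. Non-adaptive edge counting and sampling via bipartite independent set queries. arXiv:2207.02817 (2022).
2. Ahn, K. J., Guha, S., and McGregor, A. Analyzing graph structure via linear measurements. In *SODA* (2012), pp. 459–467.
3. Apers, S., Efron, Y., Gawrychowski, P., Lee, T., Mukhopadhyay, S., and Nanongkai, D. Cut query algorithms with star contraction. In *FOCS* (2022). arXiv:2201.05674.
4. Assadi, S., Chakrabarty, D., and Khanna, S. Graph connectivity and single element recovery via linear and OR queries. In *ESA* (2021). arXiv:2007.06098.
5. Cadambe, V. R., and Jafar, S. A. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inform. Theory 54*, 8 (2008).
6. Chakrabarty, D., and Liao, H. Query complexity of hypergraph connectivity and learnability using CUT oracles. In *ESA* (2026). arXiv:2607.01216.
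7. Chen, Y., and Chen, Y. Two choices suffice: $k$-out sampling leaves $O(n/k)$ intercomponent edges for $k\ge2$. arXiv:2610.42067 (2026).
8. Choi, S.-S., and Kim, J. H. Optimal query complexity bounds for finding graphs. In *STOC* (2008).
9. Grebinski, V., and Kucherov, G. Optimal reconstruction of graphs under the additive model. *Algorithmica 28*, 1 (2000), 104–124.
10. Holm, J., King, V., Thorup, M., Zamir, O., and Zwick, U. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. In *FOCS* (2019). arXiv:1909.11147.
11. Karger, D. R., Klein, P. N., and Tarjan, R. E. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM 42*, 2 (1995).
12. Kenneth-Mordoch, Y., and Krauthgamer, R. Cut-query algorithms with few rounds. arXiv:2506.20412 (2025).
13. Liao, H., and Chakrabarty, D. Learning spanning forests optimally in weighted undirected graphs with CUT queries. In *ALT* (2024), pp. 785–807.
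14. Lindström, B. On Möbius functions and a problem in combinatorial number theory. *Canad. Math. Bull. 14*, 4 (1971).
15. Massey, J. L. Shift-register synthesis and BCH decoding. *IEEE Trans. Inform. Theory 15*, 1 (1969).
16. Nelson, J., and Yu, H. Optimal lower bounds for distributed and streaming spanning forest computation. In *SODA* (2019). arXiv:1807.05135.
17. Newman, I. Private vs. common random bits in communication complexity. *Inf. Process. Lett. 39*, 2 (1991).
18. Reyzin, L., and Srivastava, N. Learning and verifying graphs using queries with a focus on edge counting. In *ALT* (2007).
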